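# Between the Average and the Worst Case: The Shape of Optimal Voucher Allocations in Biased School Admissions

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Faenza, Gupta, Vuorinen and Zhang study a school market in which a share $p$ of the students is perceived at a fraction $\beta$ of their potential unless they receive a voucher. Under assumptions on $p$, they find that nearly the same band of average performers is the best band for both average and maximum mistreatment. They expect the $L^q$ norms in between to behave alike. We ask what shape the optimal allocation takes for these norms when every set of students, and every independent lottery, is allowed.

**Methodology/results:** For Pareto potentials with index $\alpha$ and $p\le 1-\beta^\alpha$, the unique optimum for every $1\le q<\infty$ and every budget is a single band, which we determine. For $p\le 1/2$, this condition is also necessary for bands to be optimal at all norms and budgets. Small budgets show a transition at $p_q=(1-\beta^\alpha)/(1-\beta^{\alpha(q+1)})$. Below it, vouchers go to average performers, and above it, to top performers. At the transition, for $q>1$, they split into two clusters, and the best band asymptotically achieves only a fraction $p(1+\beta^\alpha)$ of the optimal benefit. For lognormal and similar smooth distributions, weak bias, $1<q<1/p-1$ and a small enough budget, no deterministic allocation is optimal. The unique optimum is then a lottery, although mistreatment is measured after the draw. This never happens for $q=1$ or $q=\infty$.

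**Managerial implications:** At the parameters fitted to New York City, targeting average performers is optimal in the model for every $L^q$ norm. In other markets, the planner's aversion to large mistreatment can decide whom to help and whether to randomize.

## 1 Introduction

Admission to selective public schools often rests on one test, whose scores reflect preparation as well as ability. Where the admission rule is fixed by law, as for New York City's Specialized High Schools, a planner can still pay for preparation. Faenza, Gupta, Vuorinen and Zhang (2020), henceforth FGVZ, model this with *vouchers*, which let a disadvantaged student perform at her true potential. A student's *mistreatment* is the drop in the rank of her school relative to a market without bias.

FGVZ recommend giving vouchers to a band of average performers. They support this with two theorems for Pareto potentials, both assuming $p<1-\beta^\alpha$. One minimizes maximum mistreatment over all sets of students. The other minimizes average mistreatment over bands only, and also assumes $p<1/2$. The two answers nearly coincide, so FGVZ expect the intermediate norms to add nothing new.

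We ask when this interpolation is valid. The difficulty is that a recipient overtakes stronger disadvantaged students who have no voucher. Keeping recipients close together limits this harm, since recipients do not overtake one another. It also puts all the harm on the same students, which an $L^q$ norm with $q>1$ penalizes. The balance between these two effects determines the shape of the optimum.

### 1.1 Contributions

We keep the market of FGVZ and minimize the $L^q$ norm of realized mistreatment. Our findings are the following.

1. **A single band for every norm.** If the two groups' score densities satisfy a likelihood-ratio bound, every optimal policy is a band, for all $1\le q<\infty$ and all budgets (Theorem 3). For Pareto potentials the bound reads $p\le1-\beta^\alpha$. The band is then unique, and it moves monotonically from one FGVZ band to the other as $q$ grows (Theorem 4). For $q=1$, this removes their restriction to bands and their assumption $p<1/2$.

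2. **Average or top performers.** For Pareto potentials and a budget $c\to0$, the optimal benefit has order $c$ if $p<p_q$ and order $c^{q+1}$ if $p>p_q$. In the latter case, all vouchers go to the top $O(c)$ of disadvantaged students, and helping average performers is worse than doing nothing (Theorem 5).

3. **Split bands.** At $p=p_q$ with $q>1$, small optimal programs concentrate at the two potentials $1/\beta$ and $1/\beta^2$. Hence the condition $p\le1-\beta^\alpha$ is sharp when $p\le1/2$, and the best band can achieve an arbitrarily small fraction of the optimal benefit (Corollary 6).

4. **Lotteries that are optimal ex post.** For $q\in\{1,\infty\}$, a deterministic optimum always exists (Proposition 1). For every other $q$, this fails in lognormal markets with $p<1/(q+1)$, weak bias and a small budget. We give the optimal lottery's probabilities to leading order (Theorem 7).

Section 2 sets up the model, and Section 3 computes the marginal value of a voucher. Sections 4–6 state the results, and Section 7 discusses their limits. All proofs are in the appendices.

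### 1.2 Related Work

Multiplicative bias was introduced by Kleinberg and Raghavan (2018). Celis et al. (2020, 2024) counter it in rankings and in centralized selection by constraining the selection rule. FGVZ, the closest work, leave that rule unchanged. They also study lotteries, but to obtain incentive compatibility and individual fairness, and they evaluate a student by her *expected* school. Our lotteries are evaluated by the schools students actually attend. Liu et al. (2021) study randomized admissions in a different setting, where applicants choose their effort.

That a program may hurt untreated members of its target group is documented by Crépon et al. (2013) for job placement, and by Faenza et al. (2022) for New York's Discovery Program. Kitagawa and Tetenov (2021) study treatment choice by an inequality-averse planner, without displacement.

Our tools are classical. We use relaxed controls (Young, 1969), the bathtub principle (Lieb and Loss, 2001), the mass-shifting argument of Motzkin and Straus (1965), a moment comparison as in Milman and Pajor (1989), and concentration-compactness (Lions, 1984).

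## 2 A continuous matching market

A share $p\in(0,1)$ of the students is disadvantaged. True potentials in both groups have cdf $F=1-\bar F$. Its density $f$ is continuous and positive on the support, which is $[1,\infty)$ or $(0,\infty)$. A disadvantaged student with potential $\theta$ is perceived at $\beta\theta$, where $\beta\in(0,1)$, unless she has a voucher. Schools form the interval $[0,1]$, with $0$ the best. A student's school is the mass of students perceived above her.

We index a disadvantaged student by $u=\bar F(\theta)$, her school in the absence of bias. Thus *small $u$ means high potential*. Put
$$a(u)=\bar F(\theta/\beta),\qquad b(u)=\bar F(\beta\theta),$$
extended continuously to $[0,1]$. A recipient $v$ overtakes a non-recipient $u$ when $u<v<b(u)$, or equivalently when $a(v)<u<v$.

Given a budget $c\in(0,1)$, a *policy* is a measurable $\rho:[0,1]\to[0,1]$ with $\int\rho\le c$. Student $u$ receives a voucher with probability $\rho(u)$. As in FGVZ, draws are independent and average out. We identify policies that agree almost everywhere. A policy is *deterministic* if it is the indicator of a set, and a *band* if that set is an interval.

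A recipient is never mistreated. A non-recipient $u$ has mistreatment
$$M_\rho(u)=m(u)+p\int_u^{b(u)}\rho,\qquad\text{where } m(u)=(1-p)(b(u)-u).$$
For $1\le q<\infty$, write $\varphi(x)=x^q$. The $q$-th power of the $L^q$ norm of realized mistreatment is
$$J(\rho)=\int_0^1(1-\rho)\,\varphi(M_\rho).$$
A policy is *optimal* if it minimizes $J$. Its *benefit* is $\Delta(\rho)=J(0)-J(\rho)$. For $q=\infty$, the objective is the essential supremum of $M_\rho$ on $\{\rho<1\}$. On deterministic policies, $q=1$ and $q=\infty$ give the two measures of FGVZ, up to null sets.

**Proposition 1.** *An optimal policy exists for every $q\in[1,\infty]$. For $q<\infty$, its value is the infimum of $J$ over deterministic policies. For $q\in\{1,\infty\}$, some optimal policy is deterministic.*

From now on, $q<\infty$. In the *Pareto model*, $\bar F(\theta)=\theta^{-\alpha}$ on $[1,\infty)$, and we write
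$$B=\beta^\alpha,\qquad k=(1-p)(1/B-1).$$
Then $a(u)=Bu$, $b(u)=\min\{u/B,1\}$ and $m(u)=\min\{ku,(1-p)(1-u)\}$. The most mistreated student is $u=B$, whose potential is $1/\beta$. Following FGVZ, we call students near her *average performers*.

## 3 Impact of a Voucher on Students

Define the *marginal value* of a voucher for student $v$ by
$$\Gamma_\rho(v)=\varphi(M_\rho(v))-p\int_{a(v)}^{v}(1-\rho)\,\varphi'(M_\rho).$$
The first term is her own relief. The second is the harm to those she overtakes.

**Lemma 2.** *Let $\rho,\tilde\rho$ be policies, and write $M=M_\rho$ and $\Gamma=\Gamma_\rho$.*

1. *The derivative of $J$ at $\rho$ in the direction $\tilde\rho-\rho$ is $-\int\Gamma\,(\tilde\rho-\rho)$.*
2. *If $\rho$ is optimal, there is a threshold $\lambda\ge0$ with $\rho=1$ on $\{\Gamma>\lambda\}$ and $\rho=0$ on $\{\Gamma<\lambda\}$. If $\lambda>0$, then $\int\rho=c$.*
3. *$\Gamma$ is continuous on $[0,1]$ and locally absolutely continuous on $(0,1)$. Almost everywhere,*
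$$\Gamma'(v)=\big[m'(v)-p+p\,b'(v)\rho(b(v))\big]\varphi'(M(v))+p\,a'(v)\big[1-\rho(a(v))\big]\varphi'(M(a(v))).\tag{1}$$
4. *With $g(v)=\max_{a(v)\le u\le v}(b(u)-u)$,*
$$-p\int_{a(v)}^v\big[\varphi'(m+pc)-\varphi'(m)\big]\le\Gamma(v)-\Gamma_0(v)\le 2pc\,\varphi'(g(v)).\tag{2}$$

Proposition 1 and Lemma 2 are proved in Appendix A. Since $J$ is not convex, the threshold condition is only necessary.

## 4 Interventions on a Single Band

Our first theorem does not need the Pareto assumption.

**Theorem 3.** *Suppose $F$ has support $[1,\infty)$ and*
$$\tfrac1\beta f(\theta/\beta)\le(1-p)f(\theta)\qquad\text{for all }\theta\ge1.\tag{3}$$
*Then, for every $q\in[1,\infty)$ and $c\in(0,1)$, every optimal policy is a band of length $c$ whose interior contains the student with potential $1/\beta$.*

Condition (3) involves only observed scores. At every score attained by both groups, the density of the disadvantaged group must be at most $1-p$ times that of the other group. In the Pareto model it reads $p\le1-B$, and we can locate the band. For $x>0$, let
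$$w=\min\{c,(1/B-1)x\},\quad X=kx+pw,\quad W=kB(x+w)+pw,\quad U=kBx.$$
Also let
$$\omega=\frac{pB}{1-B+pB},\qquad \tau_q=\big(1-\omega+\omega B^q(1-p)^q\big)^{1/q}.$$

**Theorem 4.** *In the Pareto model with $p\le1-B$, the optimal policy is unique for every $q\in[1,\infty)$ and $c\in(0,1)$. It is the band $[x_q,x_q+c]$, where $x_q$ is the unique root in $(0,1-c)$ of*
$$(1-p)(1-c-x)=\big(X^q-\omega(W^q-U^q)\big)^{1/q}.\tag{4}$$
*As $q\to\infty$, $x_q$ decreases strictly to the root $x_\infty$ of $(1-p)(1-c-x)=X$. If $c\ge\frac{(1-p)(1-B)}{1-p+\tau_q(1-B)}$, then*
$$x_q=\frac{(1-p)(1-c)}{1-p+\tau_q(1/B-1)}.$$

Both theorems are proved in Appendix B. The roots $x_1$ and $x_\infty$ give exactly the two bands of FGVZ. For large budgets, the whole family is governed by the power mean $\tau_q$, which runs from $\tau_1=1-pB$ to $1$.

For example, take $\alpha=3$, $\beta=0.8$, $p=1/4$ and $c=0.4$. The optimal ranges of potentials are about $[1.135,1.520]$ for $q=1$, $[1.138,1.531]$ for $q=2$, and $[1.146,1.558]$ for $q=\infty$.

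## 5 Small Budgets: Average or Top Performers

We now drop the assumption $p\le1-B$. Define
$$p_q=\frac{1-B}{1-B^{q+1}}.$$
This threshold decreases continuously from $1/(1+B)$ at $q=1$ to $1-B$ as $q\to\infty$.

**Theorem 5.** *In the Pareto model, fix $B$, $p$ and $q\in[1,\infty)$, and let $c\to0$.*

1. *If $p<p_q$, the optimal benefit is $\Theta(c)$. For small $c$, every optimal policy is a band containing the student with potential $1/\beta$.*
2. *If $p=p_q$ and $q>1$, the optimal benefit is $\Theta(c^2)$. For any optimal policies $\rho_c$, the measures $c^{-1}\rho_c(u)\,du$ converge weakly to*
$$\nu^*=\frac{1}{1+B}\,\delta_{B}+\frac{B}{1+B}\,\delta_{B^2}.$$
*The benefit of the best band, divided by the optimal benefit, tends to $p(1+B)<1$.*
3. *If $p>p_q$, the optimal benefit is $\Theta(c^{q+1})$. There is a constant $L$ such that every optimal policy vanishes outside $[0,Lc]$, and every nonzero policy that vanishes on $[0,Lc]$ has negative benefit.*

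The proof is in Appendix C. In case 2, the clusters sit at potentials $1/\beta$ and $1/\beta^2$. They are as far apart as possible while the weaker cluster would still overtake the stronger one if only the weaker had vouchers. At this distance they harm almost disjoint sets of students.

Cases 1 and 3 show that the norm can reverse the recommendation. If $B=0.8$ and $p=0.35$, then $p_3<p<p_2$. A small program should then target average performers under $L^2$ and top performers under $L^3$.

**Corollary 6.** *In the Pareto model, suppose $p<1/(1+B)$, as holds whenever $p\le1/2$. Then a band is optimal for every $q\in[1,\infty)$ and every budget if and only if $p\le1-B$. Moreover, for every $\varepsilon>0$ there are $B,p,q,c$ for which no band achieves a fraction $\varepsilon$ of the optimal benefit.*

## 6 Smooth Distributions and Randomized Voucher Distribution

The Pareto mistreatment curve has a corner at its peak, which holds a small band in place. A smooth peak may be too flat to do so.

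Call the distribution *smooth* if $\ln\theta$ has a positive $C^\infty$ density $h$ on $\mathbb R$ that vanishes at $\pm\infty$ and has a unique global maximum, at which $(\ln h)''=-1/\sigma^2<0$. Lognormal distributions are examples. We measure the bias by $\gamma=-\ln\beta$.

**Theorem 7.** *Fix a smooth distribution, and fix $p,q$ with $1<q<1/p-1$. There are $\varepsilon,\gamma_0>0$ such that the following hold for $0<\gamma<\gamma_0$.*

1. *If $0<c\le\varepsilon\gamma$, no band is optimal.*
2. *If $0<c\le\varepsilon\gamma^3$, the optimal policy is unique and is not deterministic. It vanishes outside an interval, on which*
$$\rho=(1+o(1))\,\frac{(1-p)(1-p-pq)}{2p^2(q-1)}\cdot\frac{\gamma^2}{\sigma^2},$$
*uniformly as $\gamma\to0$.*
3. *Let $\gamma\to0$ with $c/\gamma^3\to\infty$ and $c/\gamma\to0$. Under any optimal policies, the distribution of $(\ln\theta)/\gamma$ among recipients converges weakly, after suitable translations, to $\frac12\delta_0+\frac12\delta_1$.*

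The proof is in Appendix D. The smallest programs are thus nearly uniform lotteries. Somewhat larger ones split into two equal clusters whose potentials differ by the factor $\beta$. Unlike in Theorem 5, this splitting occurs on an open set of pairs $(p,q)$.

Together with Proposition 1, part 2 shows that $L^1$ and $L^\infty$ are the only $L^q$ norms that admit a deterministic optimum in every market.

**Discussion on technical assumptions.** FGVZ fit $\beta=0.882$, $\alpha=8.856$ and $p=0.319$ to New York data. This gives $B\approx0.33$, so Theorem 4 applies. The condition $q<1/p-1$ in Theorem 7 also has a direct meaning. For any $F$, the constant policy $\rho\equiv r$ has
$$J=(1-r)(1-p+pr)^q\int_0^1(b(u)-u)^q\,du.$$
Its derivative at $r=0$ is negative exactly when $q<1/p-1$. The condition therefore says that a voucher given to a random disadvantaged student does more good than harm.

## 7 Discussion

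The interpolation that FGVZ expected is correct under their hypothesis $p<1-\beta^\alpha$. For a disadvantaged minority, that hypothesis marks the exact boundary of its validity. Beyond it, the harm that recipients impose on their peers can split the band or move it to the top.

Our analysis has limits. It assumes a common ranking of schools and does not address incentives. Theorems 5 and 7 concern small budgets, and Theorem 7 describes the shape of the optimum without claiming that bands lose much. We have not determined the shape of the optimum inside $[0,Lc]$ when $p>p_q$, nor whether the equivalence in Corollary 6 extends to $p\ge1/(1+B)$.

## Appendix A. Proofs from Sections 2 and 3

Call an interval $I$ *short* if $b(\inf I)>\sup I$.

*Proof of Proposition 1.* The set of policies is weak-* compact and metrizable. If $\rho_n\to\rho$ weak-*, their primitives converge uniformly, so $M_{\rho_n}\to M_\rho$ uniformly. Hence $J$ is continuous and attains its minimum. The objective for $q=\infty$ is the supremum over finite $q$ of $J^{1/q}$. It is therefore lower semicontinuous and also attains its minimum.

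Given $\rho$, cut $[0,1]$ into $n$ equal cells. On each cell, replace $\rho$ by the indicator of a subinterval with the same integral. These deterministic policies converge weak-* to $\rho$, which proves the second claim.

For $q=\infty$, replacing $\rho$ by the indicator of $\{\rho=1\}$ preserves the set $\{\rho<1\}$ and does not increase $M_\rho$.

For $q=1$, let $I$ be short. The part of $J$ that is quadratic in $\rho|_I$ equals $-\frac p2(\int_I\rho)^2$. If we fix $\int_I\rho$ and the values of $\rho$ outside $I$, then $J$ is affine in $\rho|_I$ and is minimized by an indicator. Partition $(0,1)$ into countably many short intervals. Starting from an optimal policy, make this replacement on each in turn. The policies converge to a deterministic one, which is optimal by continuity. ∎

*Proof of Lemma 2.* Part 1 follows by differentiating under the integral and exchanging the order of integration.

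By part 1, an optimal $\rho$ maximizes $\int\Gamma\tilde\rho$ over all policies $\tilde\rho$. The bathtub principle gives part 2, with $\lambda$ the least nonnegative number such that $|\{\Gamma>\lambda\}|\le c$.

The maps $a$ and $b$ are locally Lipschitz on $(0,1)$, and
$$M'=m'+p\,b'\,(\rho\circ b)-p\rho.\tag{5}$$
Differentiating $\Gamma$ and substituting (5) gives (1).

Finally, $m(u)\le M(u)\le\min\{m(u)+pc,\ b(u)-u\}$. The lower bound in (2) is immediate from this. For the upper bound, use
$$\varphi(M(v))-\varphi(m(v))\le pc\,\varphi'(g(v)),\qquad \int_{a(v)}^v(1-\rho)\varphi'(M)\ge\int_{a(v)}^v\varphi'(m)-c\,\varphi'(g(v)).\qquad ∎$$

## Appendix B. Proofs from Section 4

### B.1 Proof of Theorem 3

Let $\rho$ be optimal with threshold $\lambda$, and put $u_0=a(1)=\bar F(1/\beta)$. Condition (3) says that $a'\le1-p$.

On $(0,u_0)$ we have $b=a^{-1}$, so $b'\ge1/(1-p)$ and $m'\ge p$. By (1) and (5),
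$$M'\ge p(1-\rho),\qquad \Gamma'(v)\ge p\,a'(v)[1-\rho(a(v))]\varphi'(M(a(v)))\ge0.\tag{6}$$
On $(u_0,1)$ we have $b=1$, so
$$M'\ge-1,\qquad \Gamma'(v)=-\varphi'(M(v))+p\,a'(v)[1-\rho(a(v))]\varphi'(M(a(v))).\tag{7}$$
The first inequality in (6) gives $\Gamma(v)\ge\varphi(M(a(v)))>0$ on $(0,u_0]$. Also $\Gamma(0)=0$ and $\Gamma(1)\le0$.

**Step 1: a candidate band.** Let $\lambda'=\min\{\lambda,\Gamma(u_0)\}$, and define
$$u_1=\min\{v\le u_0:\Gamma(v)\ge\lambda'\},\qquad u_2=\min\{v\ge u_0:\Gamma(v)\le\lambda'\}.$$
Then $\Gamma(u_1)=\Gamma(u_2)=\lambda'$.

If $\lambda=0$, then $\rho=1$ on $(0,u_2)$, so $0=\Gamma(u_2)=\varphi(M(u_2))$. This forces $u_2=1$, contradicting $c<1$. Hence $\lambda>0$ and $\int\rho=c$. It follows that $0<u_1\le u_2<1$ and that $\rho=0$ on $(0,u_1)$.

If $u_1=u_0$, then also $u_2=u_0$. If $u_1<u_0$, then (6) gives $\Gamma'>0$ just to the right of $u_1$. In that case $\Gamma(u_0)>\lambda'$, so $\lambda'=\lambda$, $u_2>u_0$, and $\Gamma>\lambda$ on $(u_1,u_2)$. In both cases $\rho=1$ on $(u_1,u_2)$.

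It remains to show that $\Gamma<\lambda'$ on $(u_2,1]$. Then $\rho$ is the band $[u_1,u_2]$, and its length $c>0$ forces $u_1<u_0<u_2$.

**Step 2: no second band.** By (7), $\Gamma$ is strictly decreasing where $v>u_0$ and $a(v)>u_1$. So it suffices to show $\Gamma(v)<\Gamma(u_2)$ for $v>u_2$ with $a(v)\le u_1$. Fix such a $v$, and set
$$d=v-u_2,\qquad \delta=p(1-p)d,\qquad V=M(a(v)).$$
We have $a(v)-a(u_2)\le(1-p)d$, and $M'\ge m'\ge p$ on $(0,u_1)$. Therefore
$$V-M(a(u_2))\ge m(a(v))-m(a(u_2))=(1-p)\big[d-(a(v)-a(u_2))\big]\ge\delta.$$
Thus $z:=(1-\delta/V)^q$ lies in $(0,1)$, and $\varphi(M(a(u_2)))\le z\varphi(V)$.

On $(a(u_1),a(u_2))$, equation (5) gives $M'=m'+pb'\ge2p$. From $\Gamma(u_1)=\Gamma(u_2)$ and $M(u_1)\ge V$, we obtain
$$\varphi(M(u_2))=\varphi(M(u_1))-p\int_{a(u_1)}^{a(u_2)}\varphi'(M)\ge(1-z/2)\,\varphi(V).$$
So $Y=\min\{M(u_2),V\}$ satisfies $\varphi(Y)\ge(1-z/2)\varphi(V)$.

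Integrating (7) gives
$$\Gamma(v)-\Gamma(u_2)=p\int_{a(u_2)}^{a(v)}\varphi'(M)-\int_{u_2}^v\varphi'(M).$$
In the first term, $M(u)\le V-p(a(v)-u)$. That term is therefore at most $\varphi(V)-\varphi(V-\delta)=(1-z)\varphi(V)$.

In the second term, $M(u)\ge Y-(u-u_2)$. Since $d\ge2\delta$ and $Y\le V$, we have $(1-d/Y)^+\le(1-\delta/V)^2$. Hence
$$\int_{u_2}^v\varphi'(M)\ge\varphi(Y)-\varphi((Y-d)^+)\ge(1-z^2)(1-z/2)\,\varphi(V).$$
This exceeds $(1-z)\varphi(V)$, because $(1+z)(1-z/2)=1+z(1-z)/2>1$. So $\Gamma(v)<\Gamma(u_2)$. ∎

### B.2 Proof of Theorem 4

By B.1, any optimum is a band $[x,x+c]$ with $0<x<B<x+c<1$ and $\Gamma(x)=\Gamma(x+c)$. Since $\min\{B(x+c),x\}=B(x+w)$, this equality reads
$$\varphi(M(x+c))=\varphi(M(x))-p\int_{Bx}^{B(x+w)}\varphi'(M).$$
Here $M(x+c)=(1-p)(1-c-x)$ and $M(x)=X$. On the range of integration, $M$ rises from $U$ to $W$ with slope $k+p/B=p/\omega$. This gives (4).

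Let $Y_q(x)$ be the right side of (4), and note that $0<U<W\le X$.

- Where $w=(1/B-1)x$, we have $W=X=(1/B-1)x$ and $U=B(1-p)X$. So $Y_q=\tau_q(1/B-1)x$.
- Where $w=c$, the derivative of $Y_q^q$ is $qk(X^{q-1}-\omega BW^{q-1}+\omega BU^{q-1})>0$.

Thus $Y_q$ is continuous and strictly increasing from $0$. So (4) has exactly one root in $(0,1-c)$, and the optimum is unique. Solving (4) in the first regime gives the closed form. The stated bound on $c$ is the condition $(1/B-1)x_q\le c$.

For monotonicity in $q$, fix $x$ and put $\chi=\mathbf 1_{[0,X]}-\omega\mathbf 1_{[U,W]}$. Then $Y_q^q=\int_0^\infty qt^{q-1}\chi(t)\,dt$. With $y=Y_q$, this says $\int t^{q-1}(\chi-\mathbf 1_{[0,y]})\,dt=0$. For $q'>q$, it follows that
$$\frac{Y_{q'}^{q'}-y^{q'}}{q'}=\int_0^\infty t^{q-1}\big(t^{q'-q}-y^{q'-q}\big)\big(\chi-\mathbf 1_{[0,y]}\big)\,dt>0.$$
Indeed, the integrand is nonnegative because $0\le\chi\le1$, and it is positive almost everywhere on $(U,W)$. So $Y_q$ increases strictly in $q$, and $x_q$ decreases strictly. Finally, $(1-\omega)^{1/q}X\le Y_q\le X$ gives $x_q\to x_\infty$. ∎

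## Appendix C. Proofs from Section 5

Put $\eta=1-(p/k)(1-B^q)$, which has the sign of $p_q-p$. Direct integration gives
$$\Gamma_0(v)=\eta\,(kv)^q\qquad\text{for }0\le v\le B.$$
On $[B,1]$, the derivative $\Gamma_0'(v)=-\varphi'((1-p)(1-v))+pB\varphi'(kBv)$ is nondecreasing, so $\Gamma_0$ is convex there. Also $\Gamma_0(1)<0$. By Lemma 2,
$$\Delta(\rho)=\int_0^1\Big(\int\Gamma_{s\rho}\,\rho\Big)\,ds.\tag{8}$$

### C.1 Theorem 5, case 1

Here $\Gamma_0$ has a unique and positive maximum, at $B$. By (2), $\Gamma_\rho\to\Gamma_0$ as $c\to0$, uniformly in $v$ and $\rho$.

Let $\rho$ be optimal. The interval $[B-c,B+c]$ has length greater than $c$, so it contains a point where $\Gamma_\rho\le\lambda$. Hence $\lambda\ge\Gamma_0(B)-o(1)$. It follows that $\int\rho=c$ and that $\rho$ is supported in an interval around $B$ of length $o(1)$.

On that interval $\rho(a(v))=0$, so (1) gives
$$\Gamma_\rho'\ge k\eta\,\varphi'(kB)-o(1)>0\ \text{ left of }B,\qquad \Gamma_\rho'=(pB^q-1)\varphi'(kB)+o(1)<0\ \text{ right of }B.$$
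By the threshold condition, $\rho$ is a band containing $B$. By (8), $\Delta(\rho)\sim c\,\Gamma_0(B)$. ∎

### C.2 Theorem 5, case 3

Now $\Gamma_0(v)\le-\eta'v^q$ on $[0,1]$ for some $\eta'>0$. Since $g(v)\le v/B$, inequality (2) gives, for every policy,
$$\Gamma_\rho(v)\le-\eta'v^q+2pcq\,(v/B)^{q-1}.$$
This is negative for $v>Lc$, where $L=2pqB^{1-q}/\eta'$. The claim about optimal policies follows from $\lambda\ge0$, and the claim about negative benefit follows from (8).

An optimal policy therefore has $\Delta(\rho)\le\int\rho\,\varphi(m)\le c(kLc)^q$. Conversely, recipients in the band $[0,c]$ overtake no disadvantaged student. For $c\le B$, this band has benefit $k^qc^{q+1}/(q+1)$. ∎

### C.3 A second-order expansion

Let $q>1$ and $S(u)=\int_u^{b(u)}\rho\le c$. For any distribution $F$,
$$\Delta(\rho)=\int\rho\,\Gamma_0+\int\rho\,[\varphi(m+pS)-\varphi(m)]-\int[\varphi(m+pS)-\varphi(m)-pS\varphi'(m)].$$
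Replace the two brackets by $pS\varphi'(m)$ and $\frac12p^2S^2\varphi''(m)$, and exchange the order of integration. This gives
$$\Delta(\rho)=\int\rho\,\Gamma_0+\frac p2\iint K(u,v)\rho(u)\rho(v)\,du\,dv+E.\tag{9}$$
Here $K$ is symmetric, and for $u\le v$,
$$K(u,v)=\mathbf 1_{\{a(v)\le u\}}\Big[\varphi'(m(u))-p\int_{a(v)}^u\varphi''(m)\Big].$$
By Taylor's theorem,
$$|E|\le c\int\rho\,e_1+c\int S\,e_2,\qquad e_j(u)=\sup_{0\le y\le c}\big|\varphi^{(j)}(m(u)+y)-\varphi^{(j)}(m(u))\big|.\tag{10}$$

In the Pareto model, $m$ vanishes linearly at $0$ and $1$. So $\varphi''(m)$ is integrable and $K$ is bounded. As $c\to0$, we have $e_1\to0$ uniformly, and $\int e_2\to0$ by dominated convergence. Hence $E=o(c^2)$, uniformly over policies.

### C.4 Theorem 5, case 2

Now $\Gamma_0=0$ on $[0,B]$ and $\Gamma_0<0$ on $(B,1]$. Since $p/k=1/(1-B^q)$, for $Bv\le u\le v\le B$ we get
$$K(u,v)=\kappa\big[(v/B)^{q-1}-B(u/B)^{q-1}\big]\ge0,\qquad \kappa=\frac{qk^{q-1}B^{2q-2}}{1-B^q}.$$
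Write $Q(\nu)=\iint K\,d\nu\,d\nu$.

**Step 1: the limit problem.** We claim that $\nu^*$ is the unique maximizer of $Q$ among measures of mass at most one on $[0,B]$.

The kernel is upper semicontinuous on $[0,B]^2$, so a maximizer $\nu$ exists. It has mass one, and $\bar v=\max\operatorname{supp}\nu>0$.

Suppose its support contains some $u<B\bar v$. Let $\nu_1,\nu_2$ be the normalized restrictions of $\nu$ to small neighborhoods of $u$ and $\bar v$. The kernel vanishes between these neighborhoods. So $Q(\nu+s(\nu_1-\nu_2))$ is a quadratic in $s$ with leading coefficient $Q(\nu_1)+Q(\nu_2)>0$. Small $s$ of either sign is feasible, which contradicts maximality. Hence $\operatorname{supp}\nu\subseteq[B\bar v,\bar v]$.

Let $\Phi$ be the cdf of $(u/\bar v)^{q-1}$ under $\nu$. Computing the expected maximum and minimum of two independent draws gives
$$Q(\nu)=\kappa\Big(\frac{\bar v}{B}\Big)^{q-1}\Big\{(1-B)B^{q-1}+\int_{B^{q-1}}^1\big[1-\Phi^2-B(1-\Phi)^2\big]\Big\}.$$
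The integrand equals $\frac1{1+B}-(1+B)\big(\Phi-\frac B{1+B}\big)^2$. The maximum therefore requires $\bar v=B$ and $\Phi=B/(1+B)$ on $(B^{q-1},1)$. This means $\nu=\nu^*$, and
$$Q(\nu^*)=\kappa\,\frac{1-B^{q+1}}{1+B}.$$

**Step 2: passing to the limit.** Let $\rho_c$ be policies with $\Delta(\rho_c)\ge0$. Suppose that $c^{-1}\rho_c\,du\to\nu$ weakly along a subsequence. Dividing (9) by $c$ shows that $\int\Gamma_0\,d\nu\ge0$, so $\nu$ is supported on $[0,B]$. Since $\Gamma_0\le0$ and $\max\{K,0\}$ is upper semicontinuous on $[0,1]^2$, along that subsequence
$$\limsup\Delta(\rho_c)/c^2\le\tfrac p2\,Q(\nu).\tag{11}$$

On the other hand, by (9), the set
$$\Big[B^2,\ B^2+\frac{Bc}{1+B}\Big]\cup\Big[B-\frac c{1+B},\ B\Big]$$
has benefit $(\frac p2Q(\nu^*)+o(1))c^2$, because $K$ is continuous on $[B^2,B]^2$. By (11) and Step 1, this is asymptotically the optimal benefit, and every limit of optimal policies equals $\nu^*$.

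**Step 3: bands.** A limit of bands is concentrated at one point $v$. If the bands have nonnegative benefit, then $v\le B$ and $Q(\nu)\le K(v,v)\le\kappa(1-B)$. The band $[B-c,B]$ attains this value in the limit. So the ratio of benefits tends to
$$\frac{(1-B)(1+B)}{1-B^{q+1}}=p(1+B).\qquad ∎$$

### C.5 Proof of Corollary 6

Sufficiency is Theorem 4. If $1-B<p<1/(1+B)$, then $p=p_q$ for some $q\in(1,\infty)$, and case 2 shows that no band is optimal for small $c$. For the last claim, take $p<\min\{\varepsilon,1\}/2$ and $B\in(1-p,1)$, and apply case 2 again. ∎

## Appendix D. Proof of Theorem 7

Throughout, $c\le\varepsilon\gamma$ with $\varepsilon\le1$. Implied constants depend only on $h,p,q$. We choose $\varepsilon$ small, and then $\gamma_0$ small.

### D.1 Locating the vouchers

Let $x(u)$ be the log-potential of student $u$, and let $H(u)=h(x(u))$. The function $H$ extends continuously to $[0,1]$ and has a unique maximum $H_*$, at an interior point $u_*$. Since $x'=-1/H$, we have $H''(u_*)=-1/(\sigma^2H_*)$. Moreover,
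$$\frac{b(u)-u}\gamma=\int_0^1h(x(u)-\gamma s)\,ds,\qquad\frac{u-a(u)}\gamma=\int_0^1h(x(u)+\gamma s)\,ds.$$
As $\gamma\to0$, both tend to $H$ uniformly, and with all derivatives on compact subsets of $(0,1)$. In the same sense,
$$\gamma^{-q}\Gamma_0\to AH^q,\qquad A=(1-p)^{q-1}(1-p-pq)>0.\tag{12}$$

Fix a compact interval $N\subset(0,1)$ around $u_*$ on which $(H^q)''<0$. For small $\gamma$, we have $-\Gamma_0''\asymp\gamma^q$ on $N$. Also, $\Gamma_0$ has a unique maximizer $v_\gamma\to u_*$, and
$$\Gamma_0(v_\gamma)-\Gamma_0(v)\asymp\gamma^q(v-v_\gamma)^2\qquad\text{on }[0,1].\tag{13}$$
On a neighborhood of $N$, we have $m\asymp\gamma$, while $m'$, $m''$, $a'-1$ and $a''$ are $O(\gamma)$.

By (2), $\Gamma_\rho\le\Gamma_0+O(c\gamma^{q-1})$ everywhere, and $\Gamma_\rho\ge\Gamma_0-O(c\gamma^{q-1})$ on $N$. For an optimal $\rho$, some point within $c$ of $v_\gamma$ has $\Gamma_\rho\le\lambda$. So $\lambda\ge\Gamma_0(v_\gamma)-O(c\gamma^{q-1})$, which is positive for small $\varepsilon$. With (13), we conclude that
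$$\textstyle\int\rho=c,\quad\text{and }\rho\text{ is supported within }O(\sqrt{c/\gamma})\text{ of }v_\gamma.\tag{14}$$
In particular, $\rho$ is supported in $N$.

### D.2 Part 1

Suppose a policy $\rho$ has mass $c$ and is supported in a short interval $I\subseteq N$. Let $R(v)=\int_0^v\rho$. On $I$, equation (1) becomes $\Gamma_\rho'(v)=\Psi(v,R(v))$, where
$$\Psi(v,r)=(m'(v)-p)\,\varphi'\big(m(v)+p(c-r)\big)+p\,a'(v)\,\varphi'\big(m(a(v))+pr\big).$$
Write $y_1,y_2$ for the two arguments of $\varphi'$. Both are of order $\gamma$ on $N\times[0,c]$, and
$$\Psi_r=p(p-m')\varphi''(y_1)+p^2a'\varphi''(y_2)\asymp\gamma^{q-2},$$
$$\Psi_v=m''\varphi'(y_1)+(m'-p)m'\varphi''(y_1)+pa''\varphi'(y_2)+pa'(m\circ a)'\varphi''(y_2)=O(\gamma^{q-1}).$$

An optimal band would lie in $N$ and have length $c\le\varepsilon\gamma$, so it would be short. On it, $\Gamma_\rho''=\Psi_v+\Psi_r>0$. By continuity and the threshold condition, $\Gamma_\rho=\lambda$ at both endpoints. Strict convexity then gives $\Gamma_\rho<\lambda$ inside the band, a contradiction. ∎

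### D.3 Part 2

Let $c\le\varepsilon\gamma^3$, and let $I=[v_\gamma-\gamma H_*/4,\ v_\gamma+\gamma H_*/4]$. This interval is short. By (14), it supports every optimal policy when $\varepsilon$ is small.

For $c=r=0$, the function $\Psi$ equals $\Gamma_0'$. The formulas in D.2 therefore show that on $I\times[0,c]$, both $\Psi-\Gamma_0'$ and $\Psi_v-\Gamma_0''$ are $O(c\gamma^{q-2})=O(\varepsilon\gamma^{q+1})$. At the ends of $I$, we have $|\Gamma_0'|\asymp\gamma^{q+1}$. So, for small $\varepsilon$, $\Psi$ is positive at the left end and negative at the right end, for all $r\in[0,c]$.

By (12), uniformly on $I\times[0,c]$,
$$-\Psi_v\sim\frac{Aq\,H_*^{q-2}}{\sigma^2}\,\gamma^q,\qquad\Psi_r\sim2p^2q(q-1)\big((1-p)\gamma H_*\big)^{q-2}.\tag{15}$$
Hence there are unique points $v_-<v_+$ in $I$ with $\Psi(v_-,0)=\Psi(v_+,c)=0$.

Define $R^*=0$ to the left of $v_-$ and $R^*=c$ to the right of $v_+$. In between, define it by $\Psi(v,R^*(v))=0$. There its derivative is $\rho^*=-\Psi_v/\Psi_r$. By (15), $\rho^*$ has the value stated in the theorem, which lies in $(0,1)$ for small $\gamma$. So $\rho^*$, extended by zero, is a policy of mass $c$.

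Let $\rho$ be any policy of mass $c$ supported in $I$. Integrate part 1 of Lemma 2 along the segment from $\rho^*$ to $\rho$, and integrate by parts in $v$. This yields
$$J(\rho)-J(\rho^*)=\int_I\int_{R^*(v)}^{R(v)}\Psi(v,r)\,dr\,dv.$$
For $r\in[0,c]$ with $r\ne R^*(v)$, the sign of $\Psi(v,r)$ is that of $r-R^*(v)$. So the right side is positive unless $\rho=\rho^*$. ∎

### D.4 Part 3

Consider a policy of mass $c$ supported within $o(1)$ of $u_*$. By (14), optimal policies are of this kind. We have $\int S=O(c\gamma)$, and near $u_*$ we have $e_1=O(c\gamma^{q-2})$ and $e_2=O(c\gamma^{q-3})$. So (10) gives $E=O(c^3\gamma^{q-2})=o(c^2\gamma^{q-1})$.

Let $\nu$ be the distribution of $y=x(u)/\gamma$ among recipients. For $u\le v$ with coordinates $y,y'$, the condition $a(v)\le u$ means $|y-y'|\le1$. In that case $u-a(v)=(1+o(1))\gamma H_*(1-|y-y'|)$. Put $t=p(q-1)/(1-p)\in(0,1)$ and
$$Q_t(\nu)=\iint\mathbf 1_{\{|y-y'|\le1\}}\big(1-t+t|y-y'|\big)\,d\nu\,d\nu.$$
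Then (9) becomes
$$\Delta(\rho)=\int\rho\,\Gamma_0+\tfrac p2\,\varphi'\big((1-p)\gamma H_*\big)\,c^2\,\big(Q_t(\nu)+o(1)\big).$$

As a competitor, take two intervals of length $c/2$ inside $[v_\gamma,b(v_\gamma)]$, one at each end. For this policy $Q_t\to1-t/2$. By (13), its first term falls short of the upper bound $c\,\Gamma_0(v_\gamma)$ by $O(c\gamma^{q+2})$, which is $o(c^2\gamma^{q-1})$ because $c/\gamma^3\to\infty$. Hence optimal policies satisfy $\liminf Q_t(\nu)\ge1-t/2$.

Let $Q^*$ be the supremum of $Q_t$ over probability measures on $\mathbb R$. It remains to show that $Q^*=1-t/2$, and that every maximizing sequence $\nu_n$ has a subsequence converging, after translations, to $\frac12\delta_0+\frac12\delta_1$.

We have $Q^*>1/2$ and $Q_t(\nu)\le\sup_y\nu[y-1,y+1]$. So we may translate to ensure $\nu_n[-1,1]\ge1/4$, and then pass to a vague limit $\nu_\infty$ of mass $\mu\ge1/4$. Splitting $\nu_n$ at $\pm T$ gives
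$$Q_t(\nu_n)\le Q^*\big(\nu_n[-T,T]^2+(1-\nu_n[-T,T])^2\big)+2\nu_n\{T-1\le|y|\le T+1\}.$$
Let $n\to\infty$, and then let $T\to\infty$ through values for which $\pm T$ are not atoms of $\nu_\infty$. We get $1\le\mu^2+(1-\mu)^2$, so $\mu=1$. The convergence is therefore weak, and $\nu_\infty$ maximizes $Q_t$ by upper semicontinuity.

The mass-shifting argument of C.4, Step 1, applies because the kernel is positive near the diagonal. It shows that the support of $\nu_\infty$ has diameter at most one. With $\Phi$ its cdf,
$$Q_t(\nu_\infty)=1-t+2t\int\Phi(1-\Phi)\le1-t/2.$$
Equality holds exactly for two atoms of mass $1/2$ at distance one. ∎
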